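\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{property}{Property}

\newcommand{\lpr}{\underline{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\nfd}{nfd}
\DeclareMathOperator{\norm}{norm}
\DeclareMathOperator{\back}{back}
\DeclareMathOperator{\roll}{roll}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Decision Criteria that Admit Backward Induction]{Classifying the Decision Criteria that Admit Backward Induction with Coherent Lower Previsions}
\author{Claude}
\date{Autonomous unpublished manuscript}

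\keywords{backward induction; decision tree; lower prevision; maximality; E-admissibility; path independence; marginal extension}

\begin{abstract}
Huntley and Troffaes showed that normal form backward induction solves decision trees under maximality and E-admissibility, but not under interval dominance or $\Gamma$-maximin. We settle the question for every criterion that depends only on the possible expectations of the options, has a closed graph, and reduces to expected utility for precise probabilities. We give an explicit representation of the criteria for which backward induction works. There are uncountably many, and all lie between E-admissibility and maximality. For trees built by marginal extension, we show that exactly four criteria allow the subject to prune at decision nodes only: maximality, E-admissibility, $\Gamma$-maximin and $\Gamma$-maximax. The two requirements together therefore characterize maximality and E-admissibility. Finally, recognizing an optimal strategy is coNP-hard for every criterion that admits backward induction, apart from E-admissibility, for which it takes polynomial time.
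\end{abstract}

\maketitle

\section{Introduction}

A subject who knows all relevant probabilities can rank her options by expected utility. If she can only narrow the probabilities down to a set, or equivalently specify a coherent lower prevision \cite{walley}, she must also pick a decision criterion, and many have been proposed \cite{troffaes}. Sequential problems offer a way to discriminate between them. A decision tree can be solved in \emph{normal form}, by comparing all strategies at once, or by \emph{backward induction}, discarding substrategies from the leaves towards the root. One would like the two answers to agree.

Backward induction with sets of optimal substrategies is due to Kikuti, Cozman and de~Campos \cite{kikuti05}, and to De~Cooman and Troffaes \cite{decooman} for dynamic programming. Huntley and Troffaes \cite{ht,htsubtree} found four conditions on a choice function that are together equivalent to agreement with the normal form. In \cite{ht} they tested four criteria against these conditions. Maximality and E-admissibility pass, whereas interval dominance fails, as does $\Gamma$-maximin (see also Seidenfeld \cite{seidenfeld}). Algorithms for six criteria are given in \cite{kikuti11}. For sets of probabilities assembled from marginals and conditionals, Epstein and Schneider \cite{epstein} showed that $\Gamma$-maximin is dynamically consistent, and \v{S}m\'id \cite{smid} has recently studied dynamic programming equations for general real-valued criteria. These results allow a given criterion to be tested, but they do not tell us which criteria there are that pass.

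In this paper, we find them all. We call any rule a criterion if it looks only at the possible expectations of the options, has a closed graph, and maximizes expected utility when expectations are precise. Our main contributions are as follows.

First, we represent the criteria for which backward induction is correct (Theorem~\ref{thm:general}). E-admissibility turns out to be the most selective of them and maximality the least, with uncountably many others in between. The four verdicts of \cite{ht} are special cases. Secondly, we consider the method of \cite{kikuti05}, which does no pruning at chance nodes, on trees built by marginal extension. It is correct for exactly four criteria (Theorem~\ref{thm:four}). That these four work is elementary; the point is that nothing else does. Combining the two theorems leaves only maximality and E-admissibility. Thirdly, unless $\mathrm{P}=\mathrm{NP}$, E-admissibility is the only criterion admitting backward induction whose optimal strategies can be recognized in polynomial time (Theorem~\ref{thm:hard}). For earlier hardness results, concerning the Hurwicz criterion and $\Gamma$-maximin, see \cite{jeantet,fargier}.

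Maximality and E-admissibility have static axiomatizations, due to De~Bock and De~Cooman \cite{debock19,debock20}, whose Archimedean choice functions also interpolate between the two. Their axioms include translation invariance and closure under positive linear combinations. We assume neither, nor any form of dominance. Instead, in the manner of Arrow and Hurwicz \cite{arrow}, we ask that one rule serve on all finite possibility spaces. Our representation uses the idea of Aizerman and Malishevski \cite{aizerman} that a path independent choice function collects the maximizers of a family of scores.

Section~\ref{sec:trees} fixes notation for decision trees. Section~\ref{sec:criteria} defines criteria and gives examples. Section~\ref{sec:solutions} describes the methods of solution and states the two classifications, which are proved in Sections~\ref{sec:general} and~\ref{sec:separable}. Section~\ref{sec:cost} deals with computation, and Section~\ref{sec:conclusion} discusses limitations. Three elementary lemmas, used throughout, are in the Appendix.

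\section{Decision Trees}
\label{sec:trees}

We follow the notation of \cite{ht}. The possibility space $\Omega$ is finite, a \emph{gamble} is a function $\Omega\to\R$, and events are identified with their indicators. A \emph{decision tree} is either a leaf carrying a real reward, or is formed from trees $T_1,\dots,T_r$ at a decision node or at a chance node:
\[
T=\bigsqcup_{s=1}^r T_s\qquad\text{or}\qquad T=\bigodot_{s=1}^r E_sT_s,
\]
where $E_1,\dots,E_r$ partition $\Omega$. Each tree comes with an event $\ev(T)$, recording what has been observed so far. We have $\ev(T_s)=\ev(T)$ at a decision node and $\ev(T_s)=\ev(T)\cap E_s$ at a chance node. All trees are assumed \emph{consistent}, meaning that none of these events is empty.

A \emph{strategy}, or normal form decision, keeps one arc at each decision node it reaches. The set of strategies is $\nfd(T)$, and a strategy $U$ induces a gamble $X_U$. At a decision node, $\nfd(T)$ is the disjoint union of the sets $\nfd(T_s)$. At a chance node it is their product, and $X_U=\sum_sE_sX_{U_s}$.

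\section{Credal Sets and Decision Criteria}
\label{sec:criteria}

\subsection{Credal Sets and Profiles}
\label{sec:profiles}

As in \cite{ht}, a \emph{credal set} $\M$ is a non-empty closed convex set of strictly positive probability mass functions on $\Omega$, and its conditional lower prevision is $\lpr(X|A)=\min_{p\in\M}E_p(X|A)$.

A \emph{profile} on a non-empty finite set $I$ of options is a non-empty compact convex set $K\subseteq\R^I$. The profile of a family of gambles $(X_i)_{i\in I}$ given $A$ is
\[
K=\big\{(E_p(X_i|A))_{i\in I}\colon p\in\M\big\}.
\]
This set is convex because conditioning maps segments onto segments. Knowing it amounts to knowing $\lpr(\cdot|A)$ on all linear combinations of the $X_i$.

Every profile arises in this way. Indeed, place $K$ in the interior of a simplex with vertices $z^\omega$, $\omega\in\Omega$, put $X_i(\omega)=z^\omega_i$, and let $\M$ consist of the barycentric coordinates of the points of $K$. We call this a \emph{realization} of $K$.

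We think of a polytope $K=\conv\{v^1,\dots,v^n\}$ as a \emph{table} whose rows are the $v^k$ and whose columns $f_i\in\R^n$ are the options. Repeating a row, or adding a convex combination of rows, does not change the profile. Inequalities between vectors, strict or not, are meant in every coordinate. Real numbers also denote constant columns, $\one$ is the row of ones, and $e_k$ is a unit vector.

\subsection{Criteria}

\begin{definition}\label{def:criterion}
A \emph{criterion} $C$ assigns to every profile $K$, on every $I$, a non-empty set $C(K)\subseteq I$ of \emph{chosen} options, subject to the following.
\begin{enumerate}[label=(C\arabic*)]
\item\label{c:labels} Names and copies are irrelevant: if $\pi\colon J\to I$ is onto, then $C(\{v\circ\pi\colon v\in K\})=\pi^{-1}(C(K))$.
\item\label{c:eu} $C(\{v\})$ is the set of $i$ that maximize $v_i$.
\item\label{c:closed} If $K_n\to K$ in Hausdorff distance and $i\in C(K_n)$ for all $n$, then $i\in C(K)$.
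\end{enumerate}
\end{definition}

Condition~\ref{c:closed} says that an option that has been ruled out stays so after a small enough change in the assessments. The usual rules \cite{troffaes,walley,levi} are all criteria. Option $i$ is chosen by
\begin{itemize}
\item \emph{maximality}, if for every $j$ there is a $v\in K$ with $v_i\ge v_j$;
\item \emph{E-admissibility}, if there is a $v\in K$ with $v_i\geq v_j$ for every $j$;
\item \emph{interval dominance}, if $\max_Kv_i\ge\min_Kv_j$ for every $j$;
\item \emph{$\Gamma$-maximin} or \emph{$\Gamma$-maximax}, if it maximizes $\min_Kv_i$ or $\max_Kv_i$, respectively.
\end{itemize}
The Hurwicz rules and minimax regret are criteria as well.

\subsection{Criteria Induced by Aggregators}

Suppose the subject consults a few members of her credal set, lets each discount and shift the expectations, and merges their reports into a score. She might keep any option that can come out on top in this way.

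\begin{definition}\label{def:aggregator}
An \emph{aggregator} is a function $\varphi\colon\R^n\to\R$, for some $n\ge1$, such that $x<y$ implies $\varphi(x)<\varphi(y)$. Let $\Phi$ be a non-empty set of aggregators. We put $i\in C_\Phi(K)$ if for every $\epsilon>0$ there are $\varphi\in\Phi$, points $v^k\in K$, and numbers $\lambda_k\in(0,1]$ and $\mu_k\in\R$, one for each argument of $\varphi$, such that
\[
\varphi\big((\lambda_k(v^k_i+\epsilon)+\mu_k)_k\big)\ge\varphi\big((\lambda_kv^k_j+\mu_k)_k\big)\qquad\text{for all }j\in I.
\]
The right hand side is the \emph{score} of $j$, and $(\varphi,v^k,\lambda_k,\mu_k)$ is an \emph{$\epsilon$-witness} for $i$.
\end{definition}

The identity on $\R$ induces E-admissibility. The minimum functions, in any number of variables, together induce maximality: for a maximal $i$, take $v^j$ with $v^j_i\ge v^j_j$, and $\lambda_j=1$, $\mu_j=-v^j_i$. There is much room between these two.

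\begin{example}\label{ex:continuum}
A coin lands heads with probability between $1/4$ and $3/4$. The subject may bet on either side, gaining $3/2$ if right and losing $1/2$ if wrong, or take a sure reward $x\in[0,1/2)$. The profile is the table with columns $e_1,e_2,x\in\R^2$. The sure reward is maximal but not E-admissible. For $a\in[0,1)$, the single aggregator
\[
\varphi_a(y_1,y_2)=\min\{y_1+ay_2,\ ay_1+y_2\}
\]
chooses it exactly when $x\ge a/(1+a)$.
\end{example}

\begin{proof}
If $x\ge a/(1+a)$ then $\varphi_a(x,x)\ge a=\varphi_a(e_1)=\varphi_a(e_2)$. Conversely, every score has the form $\min\{\ell_1+c_1,\ell_2+c_2\}$, where $\ell_1,\ell_2$ are non-zero linear forms with non-negative coefficients, and each coefficient of one is at least $a$ times the corresponding coefficient of the other. Suppose a constant $x'\in(0,1/2)$ scores at least as much as $e_1$ and $e_2$, and put $s=x'/(1-x')$. The forms $\ell$ and $\ell'$ attaining the minimum at $e_1$ and $e_2$ then satisfy $\ell(e_1)\le s\ell(e_2)$ and $\ell'(e_2)\le s\ell'(e_1)$. So $\ell(e_2)>0$ and
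\[
a^2\ell(e_2)\le a\ell'(e_2)\le as\ell'(e_1)\le s\ell(e_1)\le s^2\ell(e_2).
\]
Hence $x'\ge a/(1+a)$. Apply this to $x'=x+\epsilon$ and let $\epsilon\to0$.
\end{proof}

\section{Normal Form Solutions and Their Classification}
\label{sec:solutions}

\subsection{Three Normal Form Operators}

A \emph{problem} consists of a possibility space, a credal set, and a decision tree $T$. To apply $C$ to a set of strategies of $T$ is to apply it to the profile of their gambles given $\ev(T)$. The \emph{profile of $T$} is that of $\nfd(T)$.

\begin{definition}
The set $\norm_C(T)$ results from applying $C$ to $\nfd(T)$. At a leaf, $\back_C$ and $\roll_C$ return the only strategy. Otherwise:
\begin{itemize}
\item $\back_C(T)$ results from applying $C$ to the union of the sets $\back_C(T_s)$ at a decision node, and to their product at a chance node;
\item $\roll_C(T)$ results from applying $C$ to the union of the sets $\roll_C(T_s)$ at a decision node, and equals their product at a chance node.
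\end{itemize}
We say that $C$ \emph{admits backward induction} if $\back_C=\norm_C$ in every problem.
\end{definition}

The operator $\back_C$ is that of \cite{ht}, and $\roll_C$ is that of \cite{kikuti05}. For a tree that starts with a chance node, $\roll_C=\norm_C$ requires every combination of optimal substrategies to be optimal. This is a natural demand when beliefs in different branches are specified separately, by marginal extension \cite[\S6.7]{walley}.

\begin{definition}
A problem is \emph{separable} if for every subtree $\bigodot_sE_sT_s$, with preceding event $B$,
\[
\lpr\Big(\sum_sE_sZ_s\Big|B\Big)=\lpr\Big(\sum_sE_s\lpr(Z_s|B\cap E_s)\Big|B\Big)
\]
whenever each $Z_s$ is a linear combination of gambles induced by strategies of $T_s$.
\end{definition}

This is a version of rectangularity \cite{epstein}. It holds trivially at a chance node whose children are leaves. The oil wildcatter problem of \cite{kikuti05,ht} is separable.

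Given profiles $K_s$ on $I_s$, and a non-empty compact convex set $\Lambda$ of strictly positive probability vectors, define a profile on $I_1\times\dots\times I_r$ by
\[
\Lambda[K_1,\dots,K_r]=\Big\{\Big(\sum_s\lambda_sv^s_{i_s}\Big)_{(i_1,\dots,i_r)}\colon\lambda\in\Lambda,\ v^s\in K_s\Big\}.
\]
It is convex because each set $\{(\lambda,\lambda v)\colon\lambda>0,\ v\in K_s\}$ is. For a non-empty compact convex $Q\subseteq(0,\infty)\times\R$, we also write
\[
Q\cdot K=\{\lambda v+\mu\one\colon(\lambda,\mu)\in Q,\ v\in K\}.
\]
If $Q\subseteq(0,1)\times\R$, then for large $R$ we have $Q\cdot K=\Lambda[K,\{R\},\{-R\}]$, where the last two profiles have one option each and $\Lambda$ consists of the vectors
\begin{equation}\label{eq:weights}
\big(\lambda,\ \tfrac12(1-\lambda+\mu/R),\ \tfrac12(1-\lambda-\mu/R)\big),\qquad(\lambda,\mu)\in Q.
\end{equation}

\begin{lemma}\label{lem:separable}
In a separable problem, the profile of a subtree $\bigodot_sE_sT_s$ with preceding event $B$ is $\Lambda[K_1,\dots,K_r]$, where $K_s$ is the profile of $T_s$ and $\Lambda=\{(p(E_s|B))_s\colon p\in\M\}$. Any $\Lambda,K_1,\dots,K_r$ occur in this way, with each $T_s$ having its root as its only decision node.
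\end{lemma}

\begin{proof}
A linear combination $\sum_Ua_UX_U$ equals $\sum_sE_sZ_s$ with $Z_s=\sum_Ua_UX_{U_s}$. So separability says that every linear form has the same minimum on the two compact convex sets in question, and they are equal.

For the second claim, realize the $K_s$ by credal sets $\M_s$ on disjoint spaces $E_s$. On their union, take $\M=\{\sum_s\lambda_sp_s\colon\lambda\in\Lambda,\ p_s\in\M_s\}$. Let the subject observe $E_s$, pick an option of $K_s$, and receive its reward at a chance node that tells the states of $E_s$ apart.
\end{proof}

\subsection{Properties of Criteria}

For non-empty $J\subseteq I$, let $C_K(J)$ be the result of applying $C$ to the projection of $K$ on $\R^J$.

\begin{property}[Path independence \cite{plott}]\label{p:path}
For every profile $K$ and all non-empty $J\subseteq J'\subseteq I$:
\textup{(a)} $C_K(J')\cap J\subseteq C_K(J)$; and \textup{(b)} if $C_K(J')\subseteq J$, then $C_K(J)=C_K(J')$.
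\end{property}

\begin{property}[Dominance]\label{p:dom}
Every chosen option is maximal.
\end{property}

\begin{property}[Reweighting]\label{p:weight}
For all rows $v^1,\dots,v^n$, all $\lambda_k\in(0,1]$ and all $\mu_k\in\R$,
\[
C(\conv\{\lambda_kv^k+\mu_k\one\colon k\le n\})\subseteq C(\conv\{v^k\colon k\le n\}).
\]
\end{property}

When all $\lambda_k=1$ the operation can be undone, so under this property, adding the same vector to all columns of a table does not affect the choice.

\begin{property}[Product property]\label{p:product}
$C(\Lambda[K_1,\dots,K_r])=C(K_1)\times\dots\times C(K_r)$ for all $\Lambda,K_1,\dots,K_r$.
\end{property}

The next lemma adapts arguments of \cite{ht,htsubtree} to profiles.

\begin{lemma}\label{lem:necessary}
If $C$ admits backward induction, it satisfies Properties~\ref{p:path}, \ref{p:dom} and~\ref{p:weight}. If $\roll_C=\norm_C$ in every separable problem, it satisfies Properties~\ref{p:path}, \ref{p:dom} and~\ref{p:product}.
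\end{lemma}

\begin{proof}
Realize $K$, and consider a decision node offering each option of $J_2$, as well as a second decision node offering the options of $J_1$. This problem is separable. Under either hypothesis, using~\ref{c:labels},
\[
C_K(J_1\cup J_2)=C_K(C_K(J_1)\cup J_2).
\]
Taking $(J_1,J_2)=(J,J'\setminus J)$ and $(J_1,J_2)=(J',J)$ gives Property~\ref{p:path}.

The tree of Lemma~\ref{lem:separable} gives Property~\ref{p:product} under the second hypothesis, and its inclusion $\subseteq$ under the first. In both cases $C(Q\cdot K)\subseteq C(K)$ for $Q\subseteq(0,1)\times\R$. A profile $K\subseteq\R^2$ on which $v_2>v_1$ equals $Q\cdot\{(0,R)\}$, with $Q=\{((v_2-v_1)/R,v_1)\colon v\in K\}$ and $R$ large. So its first option is not chosen, by~\ref{c:eu}. Property~\ref{p:dom} now follows from Property~\ref{p:path}(a).

For Property~\ref{p:weight}, suppose first that all $\lambda_k<1$. Realize $K=\conv\{v^k\}$ on $E_1$, with $p_k$ corresponding to $v^k$, and add two states with rewards $R$ and $-R$. Extend $p_k$ by giving $E_1$ and the two new states the probabilities~\eqref{eq:weights} for $(\lambda_k,\mu_k)$, and let $\M$ be the convex hull of these extensions. The subject learns which of the three events obtains, and picks an option if it is $E_1$. The profile after $E_1$ is $K$, and the profile at the root is $K'=\conv\{\lambda_kv^k+\mu_k\one\}$. So $\back_C=\norm_C$ gives $C(K')\subseteq C(K)$. In general, this argument gives $C(K')\subseteq C(K/\theta)$ for all $\theta\in(0,1)$, and we let $\theta\to1$.
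\end{proof}

\subsection{Main Results}

\begin{theorem}[Representation theorem]\label{thm:general}
For any criterion $C$, the following conditions are equivalent.
\begin{enumerate}[label=(\Alph*)]
\item\label{g:back} $C$ admits backward induction.
\item\label{g:prop} $C$ satisfies Properties~\ref{p:path}, \ref{p:dom} and~\ref{p:weight}.
\item\label{g:rep} $C=C_\Phi$ for a non-empty set of aggregators $\Phi$.
\end{enumerate}
Moreover, every $C_\Phi$ is a criterion.
\end{theorem}

\begin{corollary}\label{cor:between}
Uncountably many criteria admit backward induction. Each of them chooses all E-admissible options, chooses only maximal options, and satisfies $C(K)\subseteq C(K')$ whenever $K\subseteq K'$.
\end{corollary}

\begin{proof}
The first claim follows from Example~\ref{ex:continuum}. A witness for $K$ is a witness for $K'$. With~\ref{c:eu} and Property~\ref{p:dom}, this gives the rest.
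\end{proof}

In particular, all these criteria agree with maximality when there are two options. This excludes $\Gamma$-maximin, $\Gamma$-maximax, all Hurwicz rules and minimax regret, each of which discards one of the columns $(0,0)$ and $(t,-1)$ for some $t>0$. It also excludes interval dominance, which keeps both $(0,2)$ and $(1,3)$.

\begin{theorem}[Four criteria theorem]\label{thm:four}
For any criterion $C$, the following conditions are equivalent.
\begin{enumerate}[label=(\Alph*)]
\item\label{f:roll} $\roll_C=\norm_C$ in every separable problem.
\item\label{f:list} $C$ is maximality, E-admissibility, $\Gamma$-maximin or $\Gamma$-maximax.
\end{enumerate}
\end{theorem}

Together with the preceding remark, this gives:

\begin{corollary}\label{cor:two}
Maximality and E-admissibility are the only criteria that admit backward induction and satisfy $\roll_C=\norm_C$ in every separable problem.
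\end{corollary}

\section{Arbitrary Credal Sets}
\label{sec:general}

We now prove Theorem~\ref{thm:general}. Lemma~\ref{lem:necessary} shows that \ref{g:back} implies \ref{g:prop}.

\subsection{Aggregators Admit Backward Induction}

\begin{proposition}\label{prop:sufficient}
Every $C_\Phi$ is a criterion that admits backward induction.
\end{proposition}

\begin{proof}
Any option that maximizes a score is chosen, so $C_\Phi(K)\ne\emptyset$. Conditions~\ref{c:labels} and~\ref{c:eu} are immediate. Suppose every point of $K'$ is at distance less than $\epsilon$ from $K$ in the supremum norm. An $\epsilon$-witness for $K'$ becomes a $3\epsilon$-witness for $K$ when we replace each $v^k$ by such a nearby point of $K$, and $\mu_k$ by $\mu_k-\lambda_k\epsilon$. This proves~\ref{c:closed}.

The scores on a subset $J$ of $J'$ are exactly the restrictions of the scores on $J'$, which gives Property~\ref{p:path}(a). If $J$ contains all options chosen from $J'$, then every score has the same maximum on $J$ as on $J'$, which gives Property~\ref{p:path}(b).

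We show $\back_{C_\Phi}=\norm_{C_\Phi}$ by induction on the tree. By Property~\ref{p:path}(b), it suffices that every $U\in\norm_{C_\Phi}(T)$ is made of substrategies from the sets $\norm_{C_\Phi}(T_s)$. At a decision node this is Property~\ref{p:path}(a). At a chance node, fix $s$ and put $B=\ev(T)$. By Property~\ref{p:path}(a), $U$ is chosen among the strategies that agree with it outside $T_s$. Their gambles are $E_sX_V+Z$, with $V\in\nfd(T_s)$ and $Z$ fixed, and
\[
E_p(E_sX_V+Z|B)=p(E_s|B)E_p(X_V|B\cap E_s)+E_p(Z|B).
\]
Given $\epsilon'>0$, take an $\epsilon$-witness for $U$ among these strategies, with $0<\epsilon<\epsilon'\lpr(E_s|B)$, and let its points come from $p_k\in\M$. The same aggregator and the same $p_k$, with weights $\lambda_kp_k(E_s|B)$ and shifts $\mu_k+\lambda_kE_{p_k}(Z|B)$, form an $\epsilon'$-witness for $U_s$ in $T_s$.
\end{proof}

\subsection{Enlarging the Profile}

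For the rest of this section, $C$ satisfies Properties~\ref{p:path}, \ref{p:dom} and~\ref{p:weight}. We write $S\vdash f$, and say that $S$ \emph{rejects} $f$, if $f$ is not chosen from $S\cup\{f\}$. The rules for this relation are in Lemma~\ref{lem:rules}. For $a,b>0$, let
\[
H_n(a,b)=\{h_1,\dots,h_n\}\subseteq\R^n,\qquad h_j=b-(a+b)e_j.
\]
So $h_j$ loses $a$ in row $j$ and gains $b$ in all other rows.

\begin{lemma}\label{lem:notmax}
If $C$ rejects a maximal option in some table with $n$ rows, then $H_n(a,b)\vdash0$ for some $a,b>0$.
\end{lemma}

\begin{proof}
Subtracting that option from all columns, we get $S\vdash0$, where every $g\in S$ has a non-positive entry. By Lemma~\ref{lem:rules}\ref{r:open} and~\ref{r:mono}, $S-a\vdash0$ for some $a>0$. For large $b$, every member of $S-a$ lies below a member of $H_n(a,b)$, and Lemma~\ref{lem:rules}\ref{r:mono} applies again.
\end{proof}

One such rejection can be amplified, so that an arbitrarily small gain makes up for an arbitrarily large loss in one row out of many.

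\begin{lemma}\label{lem:amplify}
Suppose $H_n(a,b)\vdash0$. For all $\delta,L>0$ there is a finite set $W$ such that $\{\delta-Le_w\colon w\in W\}\vdash0$ in $\R^W$.
\end{lemma}

\begin{proof}
Choose $\lambda\in(0,1]$ with $\lambda b\le\delta/2$, then an integer $t$ with $t\lambda a\ge L$, and then $\eta\in(0,1]$ with $t\eta b\le\delta/2$. Let $W=\{1,\dots,n\}^t$. Define $g_u\in\R^W$ for words $u$ of length at most $t$ as follows. The empty word has $g_u=0$. If $u$ has length $r<t$, then
\[
g_{uj}(x)=g_u(x)+\lambda_u(x)h_j(x_{r+1}),
\]
where $\lambda_u(x)=\lambda$ if $x$ begins with $u$, and $\lambda_u(x)=\eta$ otherwise.

The table $(g_u,g_{u1},\dots,g_{un})$ arises from $(0,h_1,\dots,h_n)$ by repeating rows and reweighting them. So $\{g_{u1},\dots,g_{un}\}\vdash g_u$ by Property~\ref{p:weight}. Repeated use of Lemma~\ref{lem:rules}\ref{r:add} and~\ref{r:cut} gives $\{g_w\colon w\in W\}\vdash0$.

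Now $g_w(w)=-t\lambda a\le-L$. For $x\ne w$, the increments making up $g_w(x)$ are negative before the first letter at which $x$ and $w$ differ, equal to $\lambda b$ at that letter, and at most $\eta b$ afterwards. So $g_w(x)\le\delta$. Hence $g_w\le\delta-Le_w$, and Lemma~\ref{lem:rules}\ref{r:mono} finishes the proof.
\end{proof}

\begin{proposition}\label{prop:monotone}
If $K\subseteq K'$ are polytopes, then $C(K)\subseteq C(K')$.
\end{proposition}

\begin{proof}
This is clear if $C$ agrees with maximality on polytopes. Otherwise, by Lemma~\ref{lem:notmax}, we can use Lemma~\ref{lem:amplify}. It suffices to show that an option $i$ that is rejected in the table with rows $v^1,\dots,v^q,z$ is still rejected when $z$ is deleted.

By~\ref{c:closed}, there is a $\delta>0$ such that $i$ is still rejected when $\delta$ is added to its column. Choose $\mu$ with $z+\mu\one\le v^1$, and $L>0$ with $v^1_i-L\le z_i+\mu$. Take $W$ from Lemma~\ref{lem:amplify}. Let $f_j$ be the columns of the table with rows $v^1,\dots,v^q$ and one further copy of $v^1$ for each $w\in W$, and put $S=\{f_j\colon j\ne i\}$. We must show $S\vdash f_i$.

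Replace row $w$ by $z+\mu\one$, and call the new columns $f^w_j$. By Property~\ref{p:weight} and the choice of $\delta$, we have $\{f^w_j\colon j\ne i\}\vdash f^w_i+\delta$. Since $f^w_j\le f_j$ and $f^w_i\ge f_i-Le_w$, Lemma~\ref{lem:rules}\ref{r:mono} gives
\[
S\vdash f_i+\delta-Le_w\qquad\text{for all }w\in W.
\]
The conclusion of Lemma~\ref{lem:amplify} remains true with the $q$ additional rows: fill them with copies of one of the rows in $W$, whose entries are at most $\delta$, and apply Lemma~\ref{lem:rules}\ref{r:mono}. Adding $f_i$ to all columns, we find
\[
\{f_i+\delta-Le_w\colon w\in W\}\vdash f_i.
\]
By Lemma~\ref{lem:rules}\ref{r:cut}, $S\vdash f_i$.
\end{proof}

\subsection{Constructing the Aggregators}

We use the \emph{margin} $m(f;S)=\inf\{c\colon S\vdash f-c\}$, which is studied in Lemma~\ref{lem:margin}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
It remains to show that \ref{g:prop} implies \ref{g:rep}. Let $\Phi$ consist of the functions $m(\cdot;S)$, for all $n$ and all non-empty finite $S\subseteq\R^n$. These are aggregators by Lemma~\ref{lem:margin}. By Proposition~\ref{prop:sufficient} and Lemmas~\ref{lem:necessary} and~\ref{lem:polytopes}, we need only show $C(K)=C_\Phi(K)$ for a polytope $K$, and we may assume it has at least two options.

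Let $i\in C(K)$, and let $S$ be the set of columns $f_j$ of a table for $K$. Then $m(f_i;S)\ge0\ge m(f_j;S)$ for all $j$. So $i$ maximizes a score, and $i\in C_\Phi(K)$.

Conversely, let $(m(\cdot;S),v^k,\lambda_k,\mu_k)$ be an $\epsilon$-witness for $i$. Let $g_j$ be the columns of the table with rows $\lambda_k(v^k+\epsilon e_i)+\mu_k\one$. Then $m(g_i;S)\ge m(g_j;S)$ for all $j\ne i$, so~\eqref{eq:triangle} gives $m(g_i;\{g_j\colon j\ne i\})\ge0$. Thus $i$ is chosen in this table. By Property~\ref{p:weight} and Proposition~\ref{prop:monotone}, $i\in C(K+\epsilon e_i)$. If this holds for all $\epsilon>0$, then $i\in C(K)$ by~\ref{c:closed}.
\end{proof}

For later use, we show that any departure from E-admissibility is visible in a problem like Example~\ref{ex:continuum}.

\begin{lemma}\label{lem:notE}
If $C$ admits backward induction and is not E-admissibility, there are $Y>\epsilon>0$ such that $\{(Y,-Y),(-Y,Y)\}$ does not reject the constant $-\epsilon$.
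\end{lemma}

\begin{proof}
Suppose there are no such numbers. Let $g,h\in\R^n$, $y=(g-h)/2$ and $\epsilon>0$. For large $Y$, the rows of the table $(-\epsilon,y,-y)$ lie on the segment joining $(-\epsilon,Y,-Y)$ and $(-\epsilon,-Y,Y)$. So $\{y,-y\}\vdash-\epsilon$ by Proposition~\ref{prop:monotone}. Adding $(g+h)/2$ to all columns and letting $\epsilon\to0$ gives $m((g+h)/2;\{g,h\})\le0$.

By~\eqref{eq:triangle}, for any $S$ the closed set $\{g\colon m(g;S)\le0\}$ contains the midpoints of its members. It is therefore convex, and it contains $S$. If $f$ is not E-admissible in $S\cup\{f\}$, the minimax theorem yields a $g\in\conv S$ with $g>f$. Then $m(f;S)<m(g;S)\le0$, so $S\vdash f$. By Corollary~\ref{cor:between} and Lemma~\ref{lem:polytopes}, $C$ is E-admissibility.
\end{proof}

\section{Separable Problems}
\label{sec:separable}

We turn to Theorem~\ref{thm:four}, beginning with the easy direction.

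\begin{proposition}\label{prop:four}
Maximality, E-admissibility, $\Gamma$-maximin and $\Gamma$-maximax satisfy $\roll_C=\norm_C$ in every separable problem.
\end{proposition}

\begin{proof}
All four are path independent. By Lemma~\ref{lem:separable} and induction on the tree, it suffices to check Property~\ref{p:product}. A tuple $(i_s)$ maximizes $\sum_s\lambda_sv^s_{i_s}$ exactly when each $i_s$ maximizes $v^s_{i_s}$, which deals with E-admissibility.

The function $F(x)=\min_{\lambda\in\Lambda}\sum_s\lambda_sx_s$ is strictly increasing in each variable, and $F(0)=0$. The lower expectation of $(i_s)$ is $F((\min_{K_s}v_{i_s})_s)$. This deals with $\Gamma$-maximin, and $\Gamma$-maximax is symmetric. The lower expectation of the difference between $(j_s)$ and $(i_s)$ is $F((\min_{K_s}(v_{j_s}-v_{i_s}))_s)$. It is never positive if all $i_s$ are maximal. If some $i_s$ is not, changing only that component makes it positive.
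\end{proof}

From here on, $C$ satisfies Theorem~\ref{thm:four}\ref{f:roll}, and hence Properties~\ref{p:path}, \ref{p:dom} and~\ref{p:product}.

\begin{lemma}\label{lem:sums}
Let $K$ and $K'$ be profiles on $I$.
\begin{enumerate}[label=(\roman*)]
\item\label{s:Q} $C(Q\cdot K)=C(K)$ for every non-empty compact convex $Q\subseteq(0,\infty)\times\R$.
\item\label{s:accept} $C(K)\cap C(K')\subseteq C(K+K')$.
\item\label{s:reject} If $|I|=2$, then $C(K+K')\subseteq C(K)\cup C(K')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $Q\subseteq(0,1)\times\R$, \ref{s:Q} is a case of Property~\ref{p:product}. Taking $Q=\{(\lambda,0)\}$ shows that $C$ is invariant under positive scaling, and the general case follows by scaling $Q$.

Next take $\Lambda=\{(\frac12,\frac12)\}$. The options $(i,i)$ of $\Lambda[K,K']$ have profile $(K+K')/2$, so \ref{s:accept} follows from Property~\ref{p:path}(a). If $C(K)=C(K')=\{i\}$, then $(i,i)$ is the only option chosen in $\Lambda[K,K']$, so $C(K+K')=\{i\}$ by Property~\ref{p:path}(b). This gives \ref{s:reject}.
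\end{proof}

\subsection{Two Options}

Write $d(f,g)=m(f;\{g\})$, so that $g$ rejects $f$ exactly when $d(f,g)<0$. This number depends only on the profile $K\subseteq\R^2$ of $(f,g)$, and we also denote it by $d(K)$. By Lemma~\ref{lem:margin} and~\ref{c:eu},
\begin{equation}\label{eq:d}
d(f,f)=0,\qquad d(f,h)\le d(f,g)+d(g,h),\qquad d(\{v\})=v_1-v_2.
\end{equation}

\begin{proposition}\label{prop:pairs}
One of the following formulas holds for all $n$ and all $f,g\in\R^n$:
\[
d(f,g)=\max(f-g),\qquad d(f,g)=\max f-\max g,\qquad d(f,g)=\min f-\min g.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: an integral representation.} Apply Lemma~\ref{lem:sums}\ref{s:accept} and~\ref{s:reject} to $K-ce_1$ and $K'-c'e_1$. This gives $d(K+K')=d(K)+d(K')$. By Lemma~\ref{lem:sums}\ref{s:Q}, $d$ is positively homogeneous.

Suppose $K$ and $K'$ are at Hausdorff distance $\epsilon$ for the supremum norm. The convex set $\{(v,v')\in K\times K'\colon\|v-v'\|_\infty\le\epsilon\}$ projects onto both. Its coordinate functions $f,g,f',g'$ satisfy $d(f,f')\le\epsilon$ and $d(g',g)\le\epsilon$, so $d(K)\le d(K')+2\epsilon$ by~\eqref{eq:d}.

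Let $h_K(u)=\max_{v\in K}u\cdot v$, for $|u_1|+|u_2|=1$. The map $K\mapsto h_K$ is additive and positively homogeneous, and turns this Hausdorff distance into uniform distance. So $h_K-h_{K'}\mapsto d(K)-d(K')$ is a well-defined bounded linear functional. By the Hahn--Banach and Riesz theorems, $d(K)=\int h_K\,d\nu$ for a finite signed measure $\nu$.

Split the integral according to the sign of $\sigma=u_1+u_2$, and write $u=\sigma(t,1-t)$ when $\sigma\ne0$. We obtain $d=d_0+d_++d_-$, where
\begin{align*}
d_0(f,g)&=w\max(f-g)+w'\min(f-g),\\
d_+(f,g)&=\int\max(tf+(1-t)g)\,\rho_+(dt),\\
d_-(f,g)&=\int\min(tf+(1-t)g)\,\rho_-(dt).
\end{align*}
Here $\rho_\pm$ are the images of $\sigma\nu$, restricted to $\pm\sigma>0$, under $u\mapsto t$. They are finite signed measures on $\R$ with finite first absolute moments, since $|\sigma t|=|u_1|\le1$. From $d(f,f)=0$ for all $f$ we get $\rho_+(\R)=\rho_-(\R)=0$.

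\emph{Step 2: one of the three terms suffices.} Suppose $d(K)=0$. By Lemma~\ref{lem:sums}\ref{s:Q}, $d(Q\cdot K)\ge0$, and $d(Q\cdot(K-\epsilon e_1))<0$ for $\epsilon>0$. By continuity, $d(Q\cdot K)=0$ for all $Q$. Fix $\lambda_+,\lambda_-\in\{1,2\}$, and for $c>0$ take
\[
Q_c=\conv\{(1,0),(2,0),(\lambda_+,c),(\lambda_-,-c)\}.
\]
The number $\gamma=d_0(Q_c\cdot K)$ does not depend on $c$ or $\lambda_\pm$, because the first coordinate of $Q_c$ always ranges over $[1,2]$. Put $k(t)=\max(tf+(1-t)g)$. As $\rho_+(\R)=0$, we may subtract $c$ from the integrand to get
\[
d_+(Q_c\cdot K)=\int\max\{k-c,\ 2k-c,\ \lambda_+k,\ \lambda_-k-2c\}\,d\rho_+.
\]
The integrand is bounded by $2|k|$ in absolute value, so this tends to $\lambda_+d_+(K)$ as $c\to\infty$. Likewise $d_-(Q_c\cdot K)\to\lambda_-d_-(K)$. Hence $\gamma+\lambda_+d_+(K)+\lambda_-d_-(K)=0$ for all four choices of $\lambda_\pm$. It follows that $d_+(K)=d_-(K)=0$, and so $d_0(K)=0$.

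For arbitrary $K$, apply this to $K-d(K)e_1$. We find $d_*(K)=d(K)d_*(\{e_1\})$ for each $*\in\{0,+,-\}$. The three numbers $d_*(\{e_1\})$ sum to $1$, so one of them is non-zero. After rescaling its coefficients, we may assume that $d$ equals $d_0$, $d_+$ or $d_-$.

\emph{Step 3: the case $d=d_0$.} By~\eqref{eq:d}, $w+w'=1$. In $\R^3$, each of $d(0,e_1)$, $d(e_1,e_1+e_2)$ and $d(0,e_1+e_2)$ equals $-w'$, so~\eqref{eq:d} gives $w'\le0$. Also $-w'=d(0,e_1)\le d(e_1,e_1)=0$. Hence $w'=0$, which is the first formula.

\emph{Step 4: the cases $d=d_\pm$.} Suppose $d=d_+$. Then $\int t\,\rho_+(dt)=d(\{e_1\})=1$. Put $f_s=g+s(f-g)$ and $\kappa(s)=\max f_s$, a continuous function on $\R$ with finitely many linear pieces. By~\eqref{eq:d} and $\rho_+(\R)=0$,
\[
d(f,g)\le\sum_{j=0}^{N-1}d(f_{(j+1)/N},f_{j/N})
=\int\sum_{j=0}^{N-1}\Big(\kappa\big(\tfrac{j+t}N\big)-\kappa\big(\tfrac jN\big)\Big)\,\rho_+(dt).
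\]
The integrand is bounded by a constant times $|t|$. For fixed $t$, all but a bounded number of its terms equal $t(\kappa(\frac{j+1}N)-\kappa(\frac jN))$, and the others differ from this by $O(1/N)$. So it tends to $t(\kappa(1)-\kappa(0))$, and dominated convergence yields $d(f,g)\le\max f-\max g$. The same holds with $f$ and $g$ exchanged. As $d(f,g)+d(g,f)\ge0$, we have equality. The case $d=d_-$ is identical, with minima in place of maxima.
\end{proof}

\subsection{$\Gamma$-maximax and $\Gamma$-maximin}

\begin{proposition}\label{prop:gamma}
If the second or third formula of Proposition~\ref{prop:pairs} holds, then $C$ is $\Gamma$-maximax or $\Gamma$-maximin, respectively.
\end{proposition}

\begin{proof}
Under the second formula, Property~\ref{p:path}(a) shows that only $\Gamma$-maximax options can be chosen from a table. Adding $\epsilon>0$ to one of them makes it the only one, so it is then chosen. By~\ref{c:closed} it is also chosen for $\epsilon=0$. Now use Lemma~\ref{lem:polytopes}. The other case is the same.
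\end{proof}

\subsection{Maximality and E-admissibility}

We are left with $d(f,g)=\max(f-g)$, which we assume for the rest of the section.

\begin{lemma}\label{lem:invariance}
The choice from a table is unchanged when its rows $v^k$ are replaced by $\lambda_kv^k+\mu_k\one$, for any $\lambda_k>0$ and $\mu_k\in\R$. In particular, $C$ admits backward induction.
\end{lemma}

\begin{proof}
Let $K=\conv\{v^k\}$ and $i\in C(K)$. We first show that $i$ stays chosen when any row $y$ is added. Let $z=\one-2e_i$ and $R>0$. By~\ref{c:labels} and the formula for $d$, option $i$ is chosen in the segment $[0,Rz]$. By Lemma~\ref{lem:sums}\ref{s:accept}, it is chosen in the table with rows $v^k$ and $v^k+Rz$. For large $R$, replacing every row $v^k+Rz$ by $y$ raises column $i$ and lowers the others. So $i$ stays chosen, by Lemma~\ref{lem:rules}\ref{r:mono}.

The reweighted profile $K'$ lies in the polytope $Q\cdot K$, where $Q=\conv\{(\lambda_k,\mu_k)\}$. Hence $C(K')\subseteq C(Q\cdot K)=C(K)$, and equality holds by symmetry. The last claim follows from Theorem~\ref{thm:general}.
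\end{proof}

\begin{lemma}\label{lem:segments}
If $C$ is not E-admissibility, it agrees with maximality on all tables with two rows.
\end{lemma}

\begin{proof}
Let $G$ be the set of $x\in[0,1]^2$ that are not rejected by $\{e_1,e_2\}$. It is closed, and by Lemmas~\ref{lem:notE} and~\ref{lem:invariance} it contains a point $x^0$ with $x^0_1+x^0_2<1$. Fix $z>x^0$ with $z_1+z_2<1$, and let $G_z=\{x\in G\colon x\le z\}$.

We claim that $G_z$ is closed under coordinatewise minima. Put
\[
\alpha(s)=(0,1-s,-s),\qquad\beta(t)=(0,-t,1-t),
\]
so that $\alpha(s)+\beta(t)=(1-s-t)(0,1,1)$. By Lemma~\ref{lem:invariance}, $x\in G$ exactly when the first option is chosen in the segment $[\alpha(x_1),\beta(x_2)]$, and either endpoint may be multiplied by a positive number. Let $x,y\in G_z$ with $x_1\le y_1$ and $y_2\le x_2$, and let $\eta>0$. By Lemma~\ref{lem:sums}\ref{s:accept}, the first option is chosen in
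\[
[\alpha(x_1),\eta\beta(x_2)]+[\eta\alpha(y_1),\beta(y_2)].
\]
With $s=(x_1+\eta y_1)/(1+\eta)$ and $t=(y_2+\eta x_2)/(1+\eta)$, this sum is the convex hull of
\[
(1+\eta)\alpha(s),\qquad(1+\eta)\beta(t),\qquad\alpha(x_1)+\beta(y_2),\qquad\eta(\alpha(y_1)+\beta(x_2)).
\]
Since $z_1+z_2<1$, the last two points are positive multiples of $(0,1,1)$, and so is the midpoint of $\alpha(s)$ and $\beta(t)$. Rescaling the four rows therefore gives the segment $[\alpha(s),\beta(t)]$, and $(s,t)\in G$. Letting $\eta\to0$ shows $(x_1,y_2)\in G_z$, as claimed.

Being compact, $G_z$ therefore has a least element $x^*$, and $x^*\le x^0<z$. Choose $\epsilon>0$ with $x^*+\epsilon\le z$. For any $\eta>0$, both $x^*+(\epsilon,-\eta)$ and $x^*+(-\eta,\epsilon)$ are rejected by $\{e_1,e_2\}$. Indeed, such a point either lies between $0$ and $z$ without being above $x^*$, or has a negative entry and is strictly below $e_1$ or $e_2$. By Lemma~\ref{lem:rules}\ref{r:cut}, the two points cannot together reject $x^*$. Subtracting $x^*$ and scaling, we see that no $H_2(a,b)$ rejects $0$. Lemma~\ref{lem:notmax} completes the proof.
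\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
By Propositions~\ref{prop:four}, \ref{prop:pairs} and~\ref{prop:gamma}, and Lemma~\ref{lem:segments}, we may assume that $d(f,g)=\max(f-g)$ and that $C$ agrees with maximality on segments. We show that $C$ is maximality. By Lemmas~\ref{lem:notmax} and~\ref{lem:polytopes}, it suffices to prove that no $H_n(a,b)$ rejects $0$.

Let $r^1,\dots,r^n$ be the rows of the table $(0,h_1,\dots,h_n)$, with options numbered $0,\dots,n$. Choose $\eta\in(0,1)$ with $(n-1)\eta b\le a$, and put
\[
L_k=[\eta r^k,r^k],\qquad Z=L_1+\dots+L_n,\qquad c_{kj}=\min_{v\in L_k}v_j.
\]
Then $c_{k0}=0$, and $\sum_kc_{kj}=-a+(n-1)\eta b\le0$ for $j\ge1$. Translate $L_k$ by the vector with entries $-c_{kj}+\frac1n\sum_lc_{lj}$. These vectors sum to zero, and option $0$ is maximal in each translated segment. So it is chosen in each of them, and by Lemma~\ref{lem:sums}\ref{s:accept} it is chosen in $Z$.

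Finally, $Z$ is the convex hull of the rows $\sum_kx_kr^k$ with $x\in\{\eta,1\}^n$. Dividing each row by $\sum_kx_k$ gives a polytope inside $\conv\{r^1,\dots,r^n\}$. By Lemma~\ref{lem:invariance} and Proposition~\ref{prop:monotone}, option $0$ is chosen in the table $(0,h_1,\dots,h_n)$.
\end{proof}

\section{Recognizing Optimal Strategies}
\label{sec:cost}

Backward induction may have to store very many strategies \cite{ht}. A more modest task is to check a single one. Fix a criterion $C$. The input is a tree $T$ with rational rewards, a strategy $U$, and a list of rational mass functions whose convex hull is $\M$, with numbers written in binary. The question is whether $U\in\norm_C(T)$. The use of linear programming for E-admissibility is standard \cite{kikuti05,kikuti11}; the new part of the next result is the second.

\begin{theorem}\label{thm:hard}
For E-admissibility, this question can be answered in polynomial time. For every other criterion that admits backward induction it is coNP-hard, even if the list has only two mass functions.
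\end{theorem}

\begin{proof}
For E-admissibility, take as variables $p\in\M$ and a number $y_N$ for each node $N$. At a leaf, let $y_N$ equal the reward times the probability of the preceding event. At a chance node, let it equal the sum of the values at the children, and at a decision node, let it be at least the value at each child. Given $p$, the least possible value at the root is $\max_VE_p(\ev(T)X_V)$. So $U$ is E-admissible exactly when these linear constraints allow that value to be at most $E_p(\ev(T)X_U)$.

For any other $C$, take $Y>\epsilon>0$ from Lemma~\ref{lem:notE}. Put $g=(Y,-Y)$ and $\varphi=m(\cdot;\{g,-g\})$, so $\varphi(0)\ge\epsilon$ and $\varphi(\pm g)\le0$. Then $\varphi(sg)+\epsilon s^2/2$ attains its maximum on $[-1,1]$ at an interior point $s_0$. With $r=1-|s_0|$ and $F_y=(s_0+y)g+\epsilon s_0y$, this means that
\[
\varphi(F_y)\le\varphi(F_0)-\epsilon y^2/2\qquad\text{for }|y|\le r.
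\]
Let $W$ be a positive integer, let $q$ range over the integers with $1\le|q|\le W$, and put $\delta=\epsilon r^2/(2W^2)$. By~\eqref{eq:triangle}, the options $F_{rq/W}$ together do not reject $F_0-\delta$.

Fix an integer $D\ge\max\{2Y,4Y/(\epsilon r)\}$, which depends only on $C$. Subtract $F_0$ from all columns, and multiply the two rows by $DW/(r(Y\pm\epsilon s_0))$. Both factors are at least $DW/(2rY)\ge1$, so chosen options stay chosen, by Property~\ref{p:weight}. The column $F_{rq/W}$ becomes $Dq(1,-1)$, and $F_0-\delta$ becomes a column with entries at most $-1/W$. By Lemma~\ref{lem:rules}\ref{r:mono},
\begin{equation}\label{eq:gap}
\{Dq(1,-1)\colon1\le|q|\le W\}\text{ does not reject }-1/W.
\end{equation}

It is NP-complete to decide whether positive integers $w_1,\dots,w_n$ admit signs $\sigma_j=\pm1$ with $\sum_j\sigma_jw_j=0$ \cite{karp}. Given such integers, put $W=\sum_jw_j$. Let $j$ be uniform on $\{1,\dots,n\}$, and let an independent coin land heads with probability $3/4$ under the first mass function and $1/4$ under the second. The subject may stop and receive $-1/W$. Otherwise she observes $j$, picks $\sigma_j$, and receives $2nD\sigma_jw_j$ on heads and its negative on tails. This tree has $O(n)$ nodes, and the strategy $\sigma$ has column $D(\sum_j\sigma_jw_j)(1,-1)$. If some signed sum vanishes, stopping is not optimal, by Property~\ref{p:dom}. If none does, stopping is optimal, by~\eqref{eq:gap} and Property~\ref{p:path}(a).
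\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The two criteria that Huntley and Troffaes found to admit backward induction are the extremes of the whole class of such criteria. A subject who wants backward induction to be reliable cannot discard any E-admissible strategy, and cannot keep any strategy that is not maximal. If she also wants to combine optimal substrategies freely in separable problems, she must use one of the two extremes. If she wants to recognize optimal strategies in polynomial time, she must use E-admissibility, unless $\mathrm{P}=\mathrm{NP}$.

These conclusions concern rules that apply to all credal sets on all finite spaces. They do not cover a rule that uses information beyond the profile, such as maximizing expected utility for a member of $\M$ singled out in advance, nor tie-breaking rules that violate~\ref{c:closed}. Like \cite{ht}, we have assumed that all probabilities are positive. Finally, the reduction in Theorem~\ref{thm:hard} uses large rewards, so it leaves room for efficient approximate methods.

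\appendix
\numberwithin{lemma}{section}

\section{Results for Path Independent Criteria}

Here $C$ is any criterion with Properties~\ref{p:path} and~\ref{p:dom}. We regard options as affine functions on a common \emph{domain}, a non-empty compact convex subset of a finite-dimensional space. The profile of a family of options is its joint range. Columns in $\R^n$ correspond to the case where the domain is a simplex. By~\ref{c:labels}, we can speak of choosing from a set of options. For a non-empty finite set $S$, recall that $S\vdash f$ means that $f$ is not chosen from $S\cup\{f\}$.

\begin{lemma}\label{lem:rules}
Suppose $S\vdash f$.
\begin{enumerate}[label=(\roman*)]
\item\label{r:add} If $S\subseteq S'$, then $S'\vdash f$.
\item\label{r:cut} If $S'\vdash g$ for every $g\in S$, then $S'\vdash f$.
\item\label{r:open} $S-\epsilon\vdash f+\epsilon$ for all small enough $\epsilon>0$.
\item\label{r:mono} If $f'\le f$, and for every $g\in S$ there is a $g'\in S'$ with $g\le g'$, then $S'\vdash f'$.
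\end{enumerate}
\end{lemma}

\begin{proof}
Part~\ref{r:add} is Property~\ref{p:path}(a), and \ref{r:open} follows from~\ref{c:labels} and~\ref{c:closed}. In \ref{r:cut}, no member of $S\cup\{f\}$ is chosen from $S\cup S'\cup\{f\}$, by~\ref{r:add}. By Property~\ref{p:path}(b), the same options are chosen from $S'\cup\{f\}$, and $f$ is not among them. For \ref{r:mono}, take $\epsilon$ from \ref{r:open}. By Property~\ref{p:dom}, $S'$ rejects every member of $S-\epsilon$, and $\{f+\epsilon\}$ rejects $f'$. Now apply \ref{r:cut} twice.
\end{proof}

\begin{lemma}\label{lem:polytopes}
Two criteria with Properties~\ref{p:path} and~\ref{p:dom} that agree on polytopes are equal.
\end{lemma}

\begin{proof}
Call them $C$ and $C'$, and let $i\in C(K)$. Take a polytope $K_n$ within Hausdorff distance $1/n$ of $K$, for the supremum norm. The domain $\{(v,v')\in K\times K_n\colon\|v-v'\|_\infty\le1/n\}$ projects onto both sets, and on it $v'_i+1/n\ge v_i$ and $v'_j-1/n\le v_j$. By Lemma~\ref{lem:rules}\ref{r:mono}, $C$ chooses $i$ in the polytope $K_n+(2e_i-\one)/n$, and hence so does $C'$. By~\ref{c:closed}, $i\in C'(K)$. The reverse inclusion follows by symmetry.
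\end{proof}

\begin{lemma}\label{lem:margin}
Suppose that, on the domain in question, adding a constant to all options does not affect the choice. Then $m(f;S)=\inf\{c\in\R\colon S\vdash f-c\}$ is finite, and $S\vdash f$ exactly when $m(f;S)<0$. The function $m(\cdot;S)$ is non-decreasing and satisfies $m(f+c;S)=m(f;S)+c$, so it is continuous. It is non-positive on $S$. For all $S$ and $S'$,
\begin{equation}\label{eq:triangle}
m(f;S)\le m(f;S')+\max_{g\in S'}m(g;S).
\end{equation}
\end{lemma}

\begin{proof}
By Property~\ref{p:dom}, $S\vdash f-c$ for large $c$, and for every $c>0$ if $f\in S$. For very negative $c$, the option $f-c$ is strictly above all of $S$, so it must be chosen. By Lemma~\ref{lem:rules}\ref{r:open} and~\ref{r:mono}, the set $\{c\colon S\vdash f-c\}$ is therefore an open half-line, which shrinks as $f$ increases. This proves all claims but the last.

Let $c>m(f;S')$ and $c'>\max_{g\in S'}m(g;S)$. Then $S'-c'\vdash f-c-c'$, and $S$ rejects every member of $S'-c'$. So $S\vdash f-c-c'$ by Lemma~\ref{lem:rules}\ref{r:cut}, which gives~\eqref{eq:triangle}.
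\end{proof}

\end{document}
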